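# Spare Bids in Uniform Price Auctions: Bounded Regret and an Iterated-Logarithm Hierarchy

Claude

*Autonomous unpublished manuscript*

**Abstract**

A value-maximizing buyer with diminishing values for $M$ units bids in $T$ uniform price auctions against an oblivious adversary, and must meet a return-on-investment constraint in each. Golrezaei and Sahoo showed that the best universally feasible bid with $m$ bid-quantity pairs can be learned with regret of order $\sqrt T$. We ask how far this can be improved when the buyer may submit $n>m$ pairs while the benchmark keeps $m$. We measure regret in multiples of the value of all $M$ units and take the worst case over horizons and valuations.

Under full information, one spare pair makes the regret bounded, and roughly every $m$ further pairs apply one more logarithm to it. For fixed $m,n,j$ with $jm<n<(j+1)(m-1)$, the minimax regret is of the order of the $j$-fold iterated logarithm of $M$ as $M\to\infty$. For $m\ge2$ and large $M/m$, constant regret requires, and is achieved with, $\Theta(m\log^*(M/m))$ pairs.

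We also determine the role of feedback when $n=m+k$, $m\ge5$, $1\le k\le m/2$, and $M/m$ exceeds an absolute constant. The minimax regret is $\Theta(\frac mk\log\frac Mm)$ under full information. It is $\Theta(\frac{m^2}{k^2}\log\frac Mm)$ if the buyer sees only her allocation and the clearing price, assuming no ties. It is unbounded if she sees only her allocation.

## 1 Introduction

Uniform price auctions for government debt and emission permits ask each bidder for a short list of bid-quantity pairs. Golrezaei and Sahoo (2024) study this interface for a buyer who maximizes acquired value under a return-on-investment (RoI) constraint in every auction. They call a bid *universally feasible* (UF) if it meets the constraint against all competing bids, and they characterize these bids.

They then treat two questions separately: how much value further pairs add, and how fast a good bid can be learned. For marginal values in $[0,1]$, a later version of their paper learns the best UF bid with $m$ pairs with full-information regret $O(M\sqrt{mT\log M})$. It also proves a lower bound of $\Omega(M\sqrt T)$ for $m=1$ (Golrezaei and Sahoo, 2025).

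**Pairs as a Substitute for Hindsight.** We combine the two questions. A clairvoyant knows all competing bids in advance and submits the best fixed UF bid with $m$ pairs. The buyer knows nothing in advance, but may use $n>m$ pairs. How far can she fall behind? The extra pairs need not increase the hindsight optimum at all, so there is no per-round advantage with which to absorb a $\sqrt T$ term. Nevertheless, they remove that term.

### 1.1 Our Contributions

Let $W_M$ be the buyer's value for all $M$ units. Write $\lg x=\max\{1,\log_2x\}$, let $\lg^{(j)}$ be its $j$-fold iterate, and let $\log^*x$ be the least $j\ge1$ with $\lg^{(j)}x=1$. Our upper bounds hold for every diminishing valuation and every horizon. Our lower bounds use one explicit valuation and sufficiently long horizons.

**An Iterated-Logarithm Hierarchy.** Sections 4 and 5 establish the main result.

**Theorem 1.1 (Informal: Hierarchy).** *Fix an integer $j\ge1$ and $\epsilon\in(0,1)$. If $(j+\epsilon)m\le n\le(j+1-\epsilon)(m-1)$ and $M/m$ is large enough, then the minimax regret under full information is*
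$$\Theta\big(W_M\lg^{(j)}(M/m)\big),$$
*with constants that depend only on $j$ and $\epsilon$.*

Thus, for $m\ge2$, no fixed multiple of $m$ pairs achieves regret $O(W_M)$ for all $M$. As $M/m\to\infty$, the number needed lies between $(1-o(1))(m-1)\log^*(M/m)$ and $m(\log^*(M/m)+1)$.

**Few Spare Pairs and Limited Feedback.** Sealed-bid auctions usually publish the clearing price but not the individual bids. Section 6 shows that the price is enough for bounded regret.

**Theorem 1.2 (Informal: Feedback).** *Let $n=m+k$, with $m\ge5$, $1\le k\le m/2$, and $M/m$ above an absolute constant. Assuming no ties, the minimax regret is as follows, up to absolute constants.*

| Feedback | Minimax regret over all horizons |
|---|---|
| All competing bids | $W_M\,(m/k)\lg(M/m)$ |
| Own allocation and clearing price | $W_M\,(m/k)^2\lg(M/m)$ |
| Own allocation only | unbounded |

The two upper bounds hold for all $1\le k\le m\le M$. Both algorithms run in polynomial time, and neither needs to know $T$.

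### 1.2 Key Technical Challenges

The $\sqrt T$ rate of exponential weights comes from a second-order term paid in every round. We spread part of the spare pairs over the quantities in proportion to marginal value. By the nested structure of the auction, this mass earns at least the second-order term in every round. With price feedback, the same mass selects which competing bid the clearing price reveals, so no round is sacrificed to exploration.

To go below $\log M$, we replace each quantity of the benchmark by $j$ successively finer roundings and learn each with its own $m$ pairs. A fine rounding has many candidates, but it is responsible only for the little value that the coarser ones miss. Its learner can therefore use a very large learning rate.

The lower bound needs the opposite effect: a single quantity, chosen in hindsight, that is worth almost $j+1$ quantities chosen online. We build such instances recursively. Each level of the recursion occupies one more of the buyer's pairs and costs one more exponential in $M$.

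### 1.3 Related Work

**Learning in Uniform Price Auctions.** Our model and the characterization of UF bids are from Golrezaei and Sahoo (2024). Golrezaei and Sahoo (2025) give polynomial-time learners and consider benchmarks with *more* pairs than the buyer. Our Lemma 1 restates their decomposition of a bid's value across units. Brânzei et al. (2023) study quasilinear bidders, including feedback that consists of the allocation and the price.

**Resource Augmentation.** Our comparison is in the tradition of Sleator and Tarjan (1985) and Bulow and Klemperer (1996). Streeter and Golovin (2008) and Falck and Orton (2022) study online learners whose budget exceeds the benchmark's.

The closest result is due to Bhaskara et al. (2023). With full information, a learner who receives the better of two chosen experts has regret $O(\log N)$ against the best of $N$. Applied to the union of two bids, this gives regret $O(W_M\,m\lg(M/m))$ with $2m$ pairs. We obtain that bound with $m+1$ pairs, improve it by a factor of $m$ with $2m$ pairs, and replace the logarithm by its iterates with more pairs.

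**Tools.** We use systematic sampling (Madow, 1949) and exponential weights (Freund and Schapire, 1997). Learning a concave relaxation of a coverage function and then rounding it appears in Si Salem et al. (2024). Our use of several resolutions is related to chaining in auctions (Cesa-Bianchi et al., 2017; Han et al., 2020). The update in Section 6 resembles the promotion step of Winnow (Littlestone, 1988).

## 2 Model

### 2.1 Auctions and Universally Feasible Bids

Each of $T$ auctions sells $K$ identical units. The buyer has marginal values $v_1\ge\dots\ge v_M>0$, where $M\le K$. Let $W_q=v_1+\dots+v_q$ and $w_q=W_q/q$, so that $w_q$ is non-increasing.

A bid is a list of pairs $(b_i,q_i)$ with positive, non-increasing prices $b_i$. Its *breakpoints* are the partial sums $Q_i=q_1+\dots+q_i\le M$. It offers $b(\ell)=b_i$ for each unit $\ell\in(Q_{i-1},Q_i]$.

Let $\beta^t_1\le\dots\le\beta^t_K$ be the $K$ highest competing bids in round $t$. A demanded unit $\ell$ is won exactly when $b(\ell)\ge\beta^t_\ell$. If $x$ units are won, the buyer obtains value $V_t=W_x$. The clearing price is the last accepted bid,
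$$p=\min\{b(x),\beta^t_{x+1}\},\qquad\text{where } b(0)=\beta^t_{K+1}=\infty. \tag{1}$$

Competing bids are fixed in advance. We assume *no ties*, meaning that no competing bid equals any $w_q$. Among our upper bounds, only those for price feedback use this assumption. All our lower bound instances satisfy it.

We absorb the target RoI into the values, so the RoI constraint is $W_x\ge px$. A bid is UF if and only if $b_i\le w_{Q_i}$ for all $i$ (Golrezaei and Sahoo, 2024, Theorem 3.1). It is *nested* if $b_i=w_{Q_i}$ for all $i$. We identify a nested bid with its set of breakpoints $S\subseteq[M]$ and write $V_t(S)$ for its value.

### 2.2 Regret with Spare Pairs

Let $m\le M$. In each round the buyer submits a UF bid $\mathbf b^t$ with at most $n$ pairs. Her regret is
$$\mathrm{Reg}_T=\max_{|S|\le m}\sum_{t=1}^TV_t(S)-\mathbb E\sum_{t=1}^TV_t(\mathbf b^t).$$
By Lemma 1 below, the first term is also the optimum over all UF bids with at most $m$ pairs.

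After each round the buyer observes one of the following:

- *full information:* the vector $\beta^t$;
- *price feedback:* the allocation $x$ and the price $p$, even when $x=0$;
- *allocation feedback:* only $x$.

For each kind of feedback, the minimax regret is
$$R(m,n,M)=\sup_{\mathbf v,\,T}\ \inf_{\text{algorithm}}\ \sup_{\beta^1,\dots,\beta^T}\ \frac{\mathrm{Reg}_T}{W_M}.$$
We write $R_{\rm full}\le R_{\rm price}\le R_{\rm alloc}$ for the three versions. For a function $g$ and a set $A$, let $g(A)=\sum_{q\in A}g(q)$.

## 3 Characterizing Bids as Hitting Sets

Fix a round and drop its index. For each unit $\ell\in[M]$, define
$$I_\ell=\{q\in[M]:q\ge\ell,\ w_q\ge\beta_\ell\}.$$

**Lemma 1.** *Each $I_\ell$ is empty or an interval with left endpoint $\ell$, and $I_1\supseteq I_2\supseteq\cdots$. A UF bid with breakpoints $S$ wins unit $\ell$ only if $S$ meets $I_\ell$. For a nested bid the converse also holds.*

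*Proof.* The first claim holds because $w$ is non-increasing and $\beta$ is non-decreasing. Let $q$ be the least breakpoint with $q\ge\ell$. If there is none, unit $\ell$ is not demanded and $S$ misses $I_\ell$. Otherwise $b(\ell)\le w_q$, with equality for a nested bid, and $S$ meets $I_\ell$ exactly when $w_q\ge\beta_\ell$. ∎

Our algorithms choose a vector $\nu\in\mathbb R_{\ge0}^M$ of total mass at most $n$ and round it by *systematic sampling*. Put $F_q=\nu([1,q])$ and $F_0=0$. Draw $U$ uniformly from $[0,1)$, and submit the nested bid
$$S=\{q:[F_{q-1},F_q)\text{ contains a point of }U+\mathbb Z\}.$$
Then $|S|\le n$. Let $U_\ell$ be the fractional part of $U-F_{\ell-1}$, which is uniform on $[0,1)$.

**Lemma 2.** *The set $S$ meets $I_\ell$ if and only if $U_\ell<\nu(I_\ell)$. Hence*
$$\mathbb E\,V(S)=\sum_\ell v_\ell\min\{1,\nu(I_\ell)\}.$$
*Moreover, for $\ell\ge2$, we have $\ell-1\in S$ if and only if $U_\ell\ge1-\nu(\ell-1)$.*

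*Proof.* The first point of $U+\mathbb Z$ at or after $F_{\ell-1}$ is $F_{\ell-1}+U_\ell$. The last point before $F_{\ell-1}$ is $F_{\ell-1}+U_\ell-1$. This gives both equivalences, and Lemma 1 gives the expectation. ∎

*Exponential weights* with rate $\eta$ starts from the uniform distribution $\mu_1$ on a finite set and updates $\mu_{t+1}(q)\propto\mu_t(q)e^{\eta g_t(q)}$. We need its standard guarantee in the following form, proved in Appendix A.1.

**Lemma 3.** *Suppose the set has at most $N$ elements, $N\ge m$, and $0\le\eta g_t\le1$. Then every subset $A$ with $|A|\le m$ satisfies*
$$\sum_tg_t(A)\le m\sum_t\langle\mu_t,\,g_t+\eta g_t^2\rangle+\frac m\eta\ln\frac{eN}m.$$

## 4 Increasing the Number of Spare Pairs

**Theorem 4.1 (Upper Bound).** *Let $n=jm+k$ with integers $j\ge1$ and $1\le k\le m$. Under full information, there is a polynomial-time algorithm such that, for every valuation and every $T$,*
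$$\mathrm{Reg}_T\le40\,\frac mk\,W_M\lg^{(j)}(M/m).$$

The constant does not depend on $j$, so the theorem also applies when $j$ grows with $M$.

### 4.1 Proof of Theorem 4.1

Scale values and bids so that $W_M=1$.

**The Grids.** Put $\Lambda_1=\lceil\lg^{(j)}(M/m)\rceil$, $\Lambda_{h+1}=2^{\Lambda_h}$, and $N_h=m8^{\Lambda_h}$. Then $\Lambda_h\ge h$ and $M\le m2^{\Lambda_j}\le N_j$. Define $a_0(q)=0$, $a_j(q)=q$, and
$$a_h(q)=\min\{q'\in[M]:\lceil N_hW_{q'}\rceil=\lceil N_hW_q\rceil\}\qquad(1\le h<j).$$
For $h\in[j]$, the image $\mathcal G_h$ of $a_h$ has at most $N_h$ elements. Since $N_h$ divides $N_{h+1}$, each level refines the preceding one. So, for $h\in[j]$,
$$a_{h-1}(q)\le a_h(q),\qquad a_{h-1}(a_h(q))=a_{h-1}(q),\qquad W_q-W_{a_h(q)}\le1/N_h. \tag{2}$$

**The Algorithm.** Set $\kappa=k/2$, $\epsilon_1=0$, and $\eta_1=\kappa/2$. For $h\ge2$, set $\epsilon_h=2^{-h}k/m$ and $\eta_h=\epsilon_hN_{h-1}$. Level $h$ runs exponential weights on $\mathcal G_h$ with rate $\eta_h$, producing distributions $\mu^h_t$. In round $t$, apply systematic sampling to
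$$\nu_t=\kappa\mathbf v+\sum_{h=1}^j(1+\epsilon_h)\,m\,\mu^h_t.$$
The total mass is at most $k/2+jm+k/2=n$.

After the round, let $J_t=\{\ell:I_\ell\ne\emptyset,\ \nu_t(I_\ell)<1\}$ and define
$$g_t(q)=\sum_{\ell\in J_t}v_\ell\,\mathbf 1[q\in I_\ell],\qquad g^h_t(q)=\sum_{\ell\in J_t,\ \ell>a_{h-1}(q)}v_\ell\,\mathbf 1[q\in I_\ell].$$
Level $h$ is updated with $g^h_t$. Note that $0\le g^h_t\le g_t=g^1_t$.

**Splitting the Benchmark.** Fix $S^*$ with $|S^*|\le m$, and let $A_h=a_h(S^*)\subseteq\mathcal G_h$ be its image under $a_h$.

Suppose $\ell\in J_t$ and $q\in S^*\cap I_\ell$. Take the least $h$ with $a_h(q)\ge\ell$. Then $a_h(q)\in[\ell,q]\subseteq I_\ell$, and $a_{h-1}(a_h(q))<\ell$ by (2). Thus $v_\ell$ is counted in $g^h_t(A_h)$.

A unit outside $J_t$ is either won by the buyer with probability one or won by no UF bid. Since $\sum_{\ell\in J_t}v_\ell\nu_t(I_\ell)=\langle\nu_t,g_t\rangle$, Lemma 2 gives, for the sampled bid $S_t$,
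$$V_t(S^*)-\mathbb E\,V_t(S_t)\le\sum_{h=1}^jg^h_t(A_h)-\langle\nu_t,g_t\rangle. \tag{3}$$

**Paying for the Second-Order Terms.** For $h\ge2$, (2) gives $g^h_t(q)\le W_q-W_{a_{h-1}(q)}\le1/N_{h-1}$. Hence $\eta_hg^h_t\le\epsilon_h\le1$, and
$$m\langle\mu^h_t,\,g^h_t+\eta_h(g^h_t)^2\rangle\le(1+\epsilon_h)\,m\,\langle\mu^h_t,g_t\rangle. \tag{4}$$

For $h=1$, we claim that $\eta_1g_t\le1$ and
$$m\langle\mu^1_t,\,g_t+\eta_1g_t^2\rangle\le\langle m\mu^1_t+\kappa\mathbf v,\,g_t\rangle. \tag{5}$$
This is trivial if $J_t$ is empty. Otherwise let $d=\sum_{\ell\in J_t}v_\ell$. If $\ell\le\ell'$ both lie in $J_t$, then $\ell'\in I_{\ell'}\subseteq I_\ell$. Therefore
$$\langle\mathbf v,g_t\rangle\ge\sum_{\ell,\ell'\in J_t,\ \ell\le\ell'}v_\ell v_{\ell'}\ge d^2/2.$$

The function $g_t$ is at most $d$. It is supported on $I_{\min J_t}$, which contains $J_t$ and has $\nu_t$-mass less than one. This gives $\kappa d<1$, so $\eta_1g_t\le1$. It also gives $m\langle\mu^1_t,g_t^2\rangle\le d^2$. Consequently
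$$m\eta_1\langle\mu^1_t,g_t^2\rangle\le\kappa d^2/2\le\kappa\langle\mathbf v,g_t\rangle,$$
which proves (5).

**Summing Up.** The right-hand sides of (4) and (5), over all levels, add up to $\langle\nu_t,g_t\rangle$. Sum (3) over $t$ and apply Lemma 3 at each level. All terms that depend on the rounds cancel. Using $\ln(eN_h/m)\le4\Lambda_h$, we obtain
$$\mathrm{Reg}_T\le\sum_{h=1}^j\frac{4m\Lambda_h}{\eta_h}=\frac mk\Big(16\Lambda_1+4\sum_{h=2}^j2^h4^{-\Lambda_{h-1}}\Big)\le\frac mk\,(16\Lambda_1+8).$$
Finally, $\Lambda_1\le\lg^{(j)}(M/m)+1$ and $\lg^{(j)}(M/m)\ge1$. ∎

## 5 The Limits of Spare Pairs

We now show that every level of the hierarchy is necessary. The bound applies to all randomized algorithms that submit UF bids, nested or not.

**Theorem 5.1 (Lower Bound).** *There is an absolute constant $c>0$ with the following property. Let $m\ge2$, $j\ge1$, and $\epsilon\in(0,1]$. If $n\le(j+1-\epsilon)(m-1)$ and $\lg^{(j)}(M/m)\ge48j^2/\epsilon$, then*
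$$R_{\rm full}(m,n,M)\ge c\,\frac{\epsilon^3}{j^4}\,\lg^{(j)}(M/m).$$

Theorems 4.1 and 5.1 together prove Theorem 1.1. They also determine how many pairs are needed for constant regret.

**Corollary 5.2.** *Let $J=\log^*(M/m)$. Then $R_{\rm full}(m,(J+1)m,M)\le40$. Conversely, fix any constant $B$. If $m\ge2$ and $R_{\rm full}(m,n,M)\le B$, then $n\ge(1-o(1))(m-1)J$ as $M/m\to\infty$.*

*Proof.* The first claim is Theorem 4.1 with $j=J$ and $k=m$. For the second, fix $\alpha\in(0,1)$ and put $j=\lfloor(1-\alpha)J\rfloor$. Since $\lg^{(J-1)}(M/m)>1$, the number $\lg^{(j)}(M/m)$ is at least a tower of twos of height $J-1-j\ge\alpha J-1$. This outgrows every polynomial in $J$. For large $J$, Theorem 5.1 with $\epsilon=1$ therefore rules out $n\le j(m-1)$. ∎

### 5.1 Proof of Theorem 5.1

**Boxes.** All our lower bounds use $\mathbf v=(2,1,\dots,1)$, so that $w_q=1+1/q$ and $W_M=M+1$. A *box* is a triple $(z,d,r)$ of nonnegative integers with $z+d\le r$. Its *gain function* is
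$$f(q)=\min\{q-z,\,d\}\cdot\mathbf 1[z<q\le r].$$
A box with $d=0$ is called *empty, at level $z$*. When $z\ge1$ and $r\le M$, we realize the box by the competing bids
$$\beta_\ell=\begin{cases}0,&\ell\le z,\\ 1+1/(r+\tfrac12),&z<\ell\le z+d,\\ 3,&\ell>z+d.\end{cases}$$
In these three cases, $I_\ell$ equals $[\ell,M]$, $[\ell,r]$, and $\emptyset$, respectively. By Lemma 1, a UF bid with breakpoints $S$ has value
$$V\le W_z+\max_{q\in S}f(q), \tag{6}$$
with equality if the bid is nested and $M\in S$.

Our benchmark bids always contain $M$, so it suffices to compare gains. Appending empty boxes cannot reduce the regret against such a bid, so each lower bound extends to longer horizons. It also suffices to bound the expected regret on a random sequence of boxes drawn in advance.

**The Recursive Construction.** Let $\mathrm{tow}_0(x)=x$ and $\mathrm{tow}_j(x)=2^{\mathrm{tow}_{j-1}(x)}$.

**Lemma 4.** *Let $\tau\le1/4$ be a power of two, and let $j\ge0$ and $H\ge1/\tau$ be integers. There exist powers of two $L\ge1$ and $\rho\le1$, an integer $T$, a random sequence of $T$ boxes with $r\le L$ and gain functions $f_1,\dots,f_T$, and a random point $q^*\in[L]$, such that:*

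*(a) $\mathbb E[f_t(q)\mid\text{the first }t-1\text{ boxes}]\le\rho$ for all $t$ and $q$;*

*(b) $\mathbb E\,f_t(q^*)\ge(j+1-j^2\tau)\rho$ for all $t$;*

*(c) $\rho T\ge\tau HL/2$;*

*(d) $L\le\mathrm{tow}_j(4H)$.*

*Proof.* For $j=0$, take $L=\rho=q^*=1$ and $T=H$, and repeat the box $(0,1,1)$.

For $j\ge1$, take the construction for $j-1$ with parameter $8^H$, and mark its components with primes. Set
$$D=2^HL',\quad L=2D,\quad\rho=2^{-H}\rho',\quad\pi=\rho/D,\quad P=\tau/\pi,\quad T=HP.$$
Here $P$ is a positive integer, because $\pi\le4^{-H}\le\tau$ and both $\pi$ and $\tau$ are powers of two. We have $\rho T=\tau HD$, which is (c). The inner sequence is long enough, since
$$\rho'T=\tau H4^HL'\le\tau8^HL'/2\le\rho'T'.$$

Divide $\{D+1,\dots,2D\}$ into $2^H$ consecutive *cells* of length $L'$. We maintain a *window* of consecutive cells, initially all of them, and split time into $H$ phases of $P$ rounds. In round $t$, draw a coin $\xi_t$ with $\Pr(\xi_t=1)=\pi$ and a uniformly random cell $C_t$ among all $2^H$. These draws are independent of each other and of the inner construction.

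- If $\xi_t=1$, present the *long box* $(0,D,r)$, where $r$ is the last point of the left half of the window.
- If $\xi_t=0$ and $C_t$ is in the right half of the window, present the $t$-th inner box, translated into $C_t$.
- Otherwise, present the empty box $(0,0,0)$.

At the end of a phase, replace the window by its left half if some coin of that phase was $1$, and by its right half otherwise. After $H$ phases a single cell $C^*$ remains. Let $q^*$ be the translate of the inner point $q'^*$ into $C^*$.

For (a), condition on all earlier coins, cells, and inner boxes. This determines the window and the earlier boxes. A point in the right half of the window gains only from inner boxes, at most $2^{-H}\rho'=\rho$ in expectation. Any other point gains only from the long box, at most $\pi D=\rho$ in expectation.

For (b), consider two disjoint events.

- If $\xi_t=1$, then $q^*$ lies in the left half of the current window and $f_t(q^*)=D$. This event contributes $\pi D=\rho$.
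- With probability at least $1-\pi P=1-\tau$, all coins of the phase are $0$, and then $C^*$ lies in the right half. The cell $C^*$ depends only on the coins, so $C_t=C^*$ with conditional probability $2^{-H}$, independently of the inner construction. This event contributes at least $(1-\tau)2^{-H}\,\mathbb E f'_t(q'^*)$.

Hence
$$\mathbb E\,f_t(q^*)\ge\big(1+(1-\tau)(j-(j-1)^2\tau)\big)\rho\ge(j+1-j^2\tau)\rho.$$

For (d), note that $L=2^{H+1}L'$. If $j=1$, then $L'=1$ and $L\le2^{4H}$. For $i\ge1$, raising the nonnegative integer argument of $\mathrm{tow}_i$ by one at least doubles its value. So for $j\ge2$, using $H\ge4$,
$$L\le\mathrm{tow}_{j-1}(4\cdot8^H+H+1)\le\mathrm{tow}_{j-1}(16^H)=\mathrm{tow}_j(4H).\qquad∎$$

**Embedding in the Auction.** Put $u=m-1$. Let $\tau$ be the largest power of two not exceeding $\epsilon/(6j^2)$, and let $H=\lfloor\lg^{(j)}(M/m)/4\rfloor$. Since $1/\tau$ is an integer of size at most $12j^2/\epsilon$, we have $H\ge1/\tau$. Lemma 4 then gives a construction with $L\le M/m\le(M-1)/u$.

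Let $s=\lfloor(M-1)/(uL)\rfloor\ge1$, so that $usL\ge(M-1)/2$. Take $u$ independent copies of the construction. With $o_i=1+(i-1)sL$, map each box $(z,d,r)$ of copy $i$ to
$$(o_i+sz,\ sd,\ o_i+sr).$$
The new gain function vanishes outside $(o_i,o_i+sL]$. At $o_i+y$ it is at most $sf(\lceil y/s\rceil)$, with equality when $s$ divides $y$.

Run $\lceil\tau uT\rceil$ auctions. In each, pick a copy uniformly and independently and present its next unused box. If none is left, present an empty box.

*The buyer.* Condition on the earlier picks, the boxes already used, and her own randomness. Her bid is then fixed. Each breakpoint can gain from only one copy. By (a) and independence, it gains at most $s\rho/u$ in expectation. Her expected gain per round is therefore at most
$$ns\rho/u\le(j+1-\epsilon)s\rho.$$

*The benchmark.* Take $S^*=\{o_i+sq_i^*:i\in[u]\}\cup\{M\}$, which has at most $m$ elements. The copy picked in any round has been picked at most $\tau T$ times before in expectation. By Markov's inequality, it is exhausted with probability at most $\tau$. The picks are independent of the copies, so (b) shows that $S^*$ has expected gain per round at least
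$$(1-\tau)(j+1-j^2\tau)s\rho\ge(j+1-3j^2\tau)s\rho\ge(j+1-\epsilon/2)s\rho.$$

By (6) and (c), the expected regret is at least
$$\frac\epsilon2\,s\rho\cdot\tau uT\ \ge\ \frac{\epsilon\tau^2H}4\,usL\ \ge\ \frac{\epsilon\tau^2H(M-1)}8.$$
The theorem follows from $\tau\ge\epsilon/(12j^2)$, $H\ge\lg^{(j)}(M/m)/5$, and $M-1\ge W_M/2$. ∎

## 6 Learning from the Clearing Price

By (1), a buyer whose allocation stops exactly at a breakpoint may see the next competing bid in the clearing price. This single number per round is enough for bounded regret.

**Theorem 6.1 (Price Feedback).** *Let $n=m+k$ with $1\le k\le m$. Under price feedback and no ties, there is a polynomial-time algorithm such that, for every valuation and every $T$,*
$$\mathrm{Reg}_T\le\frac{4m^2}{k^2}\,W_M\ln\frac{eM}m.$$

The next two results are proved in Appendix B. Together with Theorems 4.1 and 6.1, they give Theorem 1.2.

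**Theorem 6.2 (Tightness).** *There are absolute constants $c,C>0$ such that, for $m\ge5$, $1\le k\le m/2$, and $M\ge Cm$,*
$$R_{\rm full}(m,m+k,M)\ge c\,\frac mk\lg\frac Mm,\qquad R_{\rm price}(m,m+k,M)\ge c\,\frac{m^2}{k^2}\lg\frac Mm.$$

**Theorem 6.3 (Allocation Feedback).** *Let $m\ge2$, $n\le(M-1)/2$, and $\mathbf v=(2,1,\dots,1)$. Under allocation feedback, for every $T$, every algorithm has $\mathrm{Reg}_T\ge\sqrt{T/(128M)}$ on some sequence of competing bids. In particular, $R_{\rm alloc}(m,n,M)=\infty$.*

Spare pairs also let the buyer match a benchmark that need not be UF. Without them she can lose a factor approaching two (Golrezaei and Sahoo, 2024, Theorem 5.2). The following consequence is proved in Appendix A.2.

**Corollary 6.4.** *Let $2m\le M$. Under price feedback and no ties, a buyer using UF bids with $2m+1$ pairs can obtain, in expectation, the value of the best $m$-pair bid that is RoI feasible on the realized history, less at most $16m^2W_M\ln(eM/(2m))$.*

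### 6.1 Proof of Theorem 6.1

**The Algorithm.** Scale so that $W_M=1$, and put $\kappa=k/2$ and $\eta=k/(2m)$. Run exponential weights on $[M]$ with rate $\eta$. In round $t$, apply systematic sampling to
$$\nu_t=\kappa\mathbf v+(1+\eta)\,m\,\mu_t,$$
which has mass $m+k$. Observe $(x,p)$. If $x<M$ and $U_{x+1}\ge1-\kappa v_{x+1}$, update with
$$g_t(q)=\mathbf 1[q>x,\ w_q>p].$$
Otherwise update with $g_t=0$.

**What the Update Observes.** Condition on the past. Put $y_\ell=\nu_t(I_\ell)$, and let $\mathcal E_\ell$ be the event $U_\ell\ge\max\{y_\ell,1-\kappa v_\ell\}$. We claim that
$$g_t(q)=\sum_{\ell:\,I_\ell\ne\emptyset}\mathbf 1[\mathcal E_\ell]\,\mathbf 1[q\in I_\ell]. \tag{7}$$

For $\ell\ge2$ we have $\nu_t(\ell-1)\ge\kappa v_{\ell-1}\ge\kappa v_\ell$. By Lemma 2, the event $\mathcal E_\ell$ therefore implies that unit $\ell$ is lost and, if $\ell\ge2$, that $\ell-1$ is a breakpoint. If also $I_\ell\ne\emptyset$ and $\ell\ge2$, then $\ell-1\in I_{\ell-1}$, so unit $\ell-1$ is won. Thus only $\ell=x+1$ can contribute to (7). In particular, both sides vanish if $x=M$.

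Now let $\ell=x+1\le M$. Unit $\ell$ is lost, so $U_\ell\ge y_\ell$, and the algorithm's test passes exactly when $\mathcal E_\ell$ holds. In that case (1) gives $p=\min\{w_{\ell-1},\beta_\ell\}$, with $w_0=\infty$. For $q\ge\ell$ we have $w_q\le w_{\ell-1}$, so $w_q>p$ holds exactly when $w_q>\beta_\ell$. As there are no ties, this means $q\in I_\ell$. This proves (7).

**Charging the Regret to the Updates.** We have $\Pr(\mathcal E_\ell)=\kappa v_\ell\theta_\ell$, where
$$\theta_\ell=\min\Big\{1,\ \frac{\max\{0,1-y_\ell\}}{\kappa v_\ell}\Big\}.$$
Fix $S^*$ with $|S^*|\le m$, and let $c_\ell=|S^*\cap I_\ell|$. For every nonempty $I_\ell$, we claim that
$$\min\{1,c_\ell\}-\min\{1,y_\ell\}\le\theta_\ell\big(c_\ell-(1+\eta)\,m\,\mu_t(I_\ell)\big). \tag{8}$$

If $y_\ell\ge1$, the left side is nonpositive and $\theta_\ell=0$. If $y_\ell<1$, the left side is at most
$$\theta_\ell(c_\ell-y_\ell)+(1-\theta_\ell)(1-y_\ell).$$
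The second term is at most $\theta_\ell\kappa v_\ell$, because either $\theta_\ell=1$ or $1-y_\ell=\theta_\ell\kappa v_\ell$. Since $\ell\in I_\ell$, we also have $y_\ell\ge\kappa v_\ell+(1+\eta)m\mu_t(I_\ell)$. This proves (8).

Multiply (8) by $v_\ell$ and sum over $\ell$. By Lemma 2 and (7), the conditional expected regret against $S^*$ in round $t$ is at most
$$\frac1\kappa\,\mathbb E\big[g_t(S^*)-(1+\eta)\,m\,\langle\mu_t,g_t\rangle\ \big|\ \text{the past}\big].$$
Lemma 3 holds for every realized sequence of gains, and here $g_t^2=g_t$. Summing over $t$ and taking expectations gives
$$\mathrm{Reg}_T\le\frac m{\kappa\eta}\ln\frac{eM}m=\frac{4m^2}{k^2}\ln\frac{eM}m.\qquad∎$$

## 7 Conclusion and Open Problems

A buyer who sees the clearing price needs only one spare pair to keep her regret bounded over an unlimited horizon, and she never violates her RoI constraint. With full information, further pairs reduce the regret through the iterated logarithms of $M/m$, and for $m\ge2$ constant regret takes $\Theta(m\log^*(M/m))$ pairs. The lower bounds are asymptotic: the higher levels require very large markets and horizons.

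Three questions remain open.

1. For $j\ge2$, our bounds do not locate the transition between levels within the range $j(m-1)\le n\le jm$. We also prove no lower bound for $m=1$.
2. The lower bounds of the hierarchy apply to price feedback, but we match only the first level there.
3. We take the worst case over horizons. The joint dependence on $T$, $M$, and $n$ for shorter horizons is not determined.

## A Omitted Proofs

### A.1 Proof of Lemma 3

Assume $a=|A|\ge1$. Let $\Phi$ be the average of $\exp(\eta\sum_tg_t(q))$ over the ground set. Since $e^x\le1+x+x^2$ on $[0,1]$,
$$\ln\Phi=\sum_t\ln\langle\mu_t,e^{\eta g_t}\rangle\le\eta\sum_t\langle\mu_t,\,g_t+\eta g_t^2\rangle.$$
Jensen's inequality on $A$ gives
$$\Phi\ge\frac aN\exp\Big(\frac\eta a\sum_tg_t(A)\Big).$$
Combine the two bounds, and use $a\le m$ and $a\ln(N/a)\le a\ln(eN/a)\le m\ln(eN/m)$. ∎

### A.2 Proof of Corollary 6.4

We use a domination argument implicit in Golrezaei and Sahoo (2024, Lemma 9). Take an $m$-pair bid that is feasible on the history. Let $S$ consist of its breakpoints $Q_i$ and the points $\widehat Q_i=\max\{q:w_q\ge b_i\}$, where these exist. Then $|S|\le2m$.

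Suppose the bid wins $x\in(Q_{i-1},Q_i]$ units in some round. Feasibility and (1) give $\beta_x\le p\le w_x$. If $x=Q_i$, then $Q_i\in I_x$. Otherwise $p=b_i$, so $\widehat Q_i\ge x$ and $\widehat Q_i\in I_x$. In both cases the nested bid $S$ wins at least $x$ units.

Now apply Theorem 6.1 with benchmark size $2m$ and $k=1$. ∎

## B Tight Lower Bounds

We use the valuation and boxes of Section 5.1. We also use the chain rule and data processing for relative entropy, the bound $\mathrm{KL}\le\chi^2$, and Pinsker's inequality. The last shows that $\mathrm{KL}\le1/8$ implies total variation distance at most $1/4$.

### B.1 Proof of Theorem 6.2

Put $u=m-1$ and $\delta=(k+1)/u$, so that $n=(1+\delta)u$ and $\delta\le5k/(2m)$.

If $\delta>1/16$, then $m/k<40$. Moreover $n\le3m/2\le(2-\frac18)u$ because $m\ge5$. For $C$ large enough, both claims then follow from Theorem 5.1 with $j=1$ and $\epsilon=1/8$. So assume $\delta\le1/16$, and set $\alpha=8\delta\le1/2$.

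**Construction.** Let $D=2^H$ be the largest power of two with $4uD\le M$. For $M\ge8m$, we have $H\ge\lg(M/m)/4$ and $uD\ge M/8$.

For $i\in[u]$, block $i$ consists of the points $o_i,\dots,o_i+3D$, where $o_i=1+4D(i-1)$. We describe its points and boxes in local coordinates $0,\dots,3D$. Its window is initially $\{2D+1,\dots,3D\}$.

There are $H$ phases of $P$ rounds. Draw independent uniform signs $\sigma_{i,h}\in\{\pm1\}$. After phase $h$, the window of block $i$ is replaced by its left half if $\sigma_{i,h}=1$, and by its right half otherwise. Let $q_i^*$ be the point that remains at the end.

Given the signs, the rounds are independent. Let $\lambda=1/(4u)$. A round in phase $h$ has the following possible outcomes for each block $i$.

| Outcome | Probability |
|---|---|
| Long box $(0,D,r)$, where $r$ ends the left half of the window | $\pi(1+\alpha\sigma_{i,h})$ |
| Unit box $(q-1,1,q)$, for each $q$ in the right half | $\pi D$ each |
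| Common box $(D,D,3D)$ | $\pi$ |
| Empty box at level $0$ | $\lambda-\pi\alpha\sigma_{i,h}$ |
| Empty box at level $D$ | $\lambda$ |

The remaining probability goes to one further outcome, a fixed empty box. Below we prescribe only the product $\pi P$. We take the integer $P$ so large that $\pi\le\alpha\lambda$ and the listed probabilities sum to at most one.

**Comparing Gains.** Put $\rho=\pi D$. The benchmark consists of the points $q_i^*$ and $M$. In each block it gains $\rho$ per round in expectation from the common box. It gains a further $\rho(1+\alpha)$ if $\sigma_{i,h}=1$, and a further $\rho$ otherwise. Its mean gain is thus $\rho(2+\alpha/2)$ per block and round.

Suppose the buyer has $n_i$ breakpoints in block $i$ in round $t$. Let $X_{i,t}$ indicate that one of them lies in $\{0,\dots,D-1\}$. Let $DY_{i,t}$ be the largest value of the long box's gain function over her breakpoints, so that $Y_{i,t}\in[0,1]$.

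No breakpoint gains from both the long box and a unit box. At most $n_i-X_{i,t}$ breakpoints gain from the common box. Given the signs and her bid, her expected gain from block $i$ is therefore at most
$$\rho\,(2n_i-X_{i,t}+\alpha\sigma_{i,h}Y_{i,t}).$$
Since $\sum_in_i\le(1+\alpha/8)u$, the expected regret is at least
$$\rho\sum_{i,h}\ \sum_{t\text{ in phase }h}\Big(\frac\alpha4+\mathbb E\,X_{i,t}-\alpha\,\mathbb E[\sigma_{i,h}Y_{i,t}]\Big). \tag{9}$$

Fix $(i,h)$. Given $\sigma_{i,h}=\pm1$, let $\mathbb P_\pm$ be the joint law of the other signs, the buyer's random seed, and her feedback through phase $h$. Let $\Delta$ be the total variation distance between these laws, and put
$$\overline X=\sum_{t\text{ in phase }h}\mathbb E\,X_{i,t}.$$
During phase $h$, $Y_{i,t}$ is a function of the variables just listed, so $\mathbb E[\sigma_{i,h}Y_{i,t}]\le\Delta/2$. The pair $(i,h)$ therefore contributes at least
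$$\rho\big(\alpha P(\tfrac14-\tfrac\Delta2)+\overline X\big)$$
to (9). This is at least $\rho\alpha P/8$ provided that
$$\Delta\le1/4\quad\text{or}\quad\overline X\ge\alpha P. \tag{10}$$
If (10) holds for all $(i,h)$, the expected regret is at least
$$uHD\,\alpha\,(\pi P)/8. \tag{11}$$

**Full Information.** Rounds before phase $h$ do not depend on $\sigma_{i,h}$. Within the phase, flipping this sign changes two probabilities by $2\pi\alpha$ each. One of them is always at least $\pi/2$, and the other is at least $\lambda/2\ge\pi/2$. The $\chi^2$-divergence per round is therefore at most $16\pi\alpha^2$.

Choose $\pi P=1/(128\alpha^2)$. Then $\mathrm{KL}(\mathbb P_+\|\mathbb P_-)\le1/8$, so (10) holds. The bound (11) becomes $uHD/(1024\alpha)$.

**Price Feedback.** Suppose $X_{i,t}=0$. We claim that the long box of block $i$ gives the same feedback as one of that block's two empty boxes, and that the bid and the window determine which one.

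- If the buyer demands fewer than $o_i$ units, all three boxes give her full demand at price zero.
- Otherwise she offers a single price $b$ for all units $o_i,\dots,o_i+D$. Under the long box she wins either $o_i$ or $o_i+D$ units, and by (1) the price is $b$ in both cases. The empty box at the corresponding level gives the same allocation and price.

The feedback is thus a function of an outcome in which these two boxes are merged. After merging, at most two probabilities depend on $\sigma_{i,h}$. Each changes by $2\pi\alpha$ and is at least $\lambda/2$. Such a round contributes at most $16\pi^2\alpha^2/\lambda$ to the relative entropy.

A round with $X_{i,t}=1$ contributes at most $16\pi\alpha^2$, as before. The expected number of these rounds in the phase under $\mathbb P_+$ is at most $2\overline X$. Since $\pi/\lambda\le\alpha$,
$$\mathrm{KL}(\mathbb P_+\|\mathbb P_-)\le16\pi\alpha^2\,(2\overline X+\alpha P).$$
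Choose $\pi P=1/(384\alpha^3)$. If $\overline X<\alpha P$, the right side is at most $1/8$, so (10) holds. The bound (11) becomes $uHD/(3072\alpha^2)$.

In both cases, substituting $\alpha\le20k/m$, $uD\ge M/8$, and $H\ge\lg(M/m)/4$ completes the proof. ∎

### B.2 Proof of Theorem 6.3

Draw $q^*$ uniformly from $\{2,\dots,M\}$, and put $\epsilon=(8MT)^{-1/2}$. Independently in each round, present the unit box $(q^*-1,1,q^*)$ with probability $\epsilon$. Otherwise present an empty box at a uniformly random level in $[M]$.

The allocation is the minimum of the buyer's total demand and a level $Z$. For an empty box, $Z$ is its level. For the unit box, $Z=q^*$ if her bid wins unit $q^*$, and $Z=q^*-1$ otherwise. Given $q^*$ and the bid, the law of $Z$ is a mixture of the uniform law on $[M]$ and a point mass of weight $\epsilon$. Its $\chi^2$-divergence from the uniform law is $\epsilon^2(M-1)$.

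Compare this with the process that always presents a uniformly random empty box. The joint laws of $q^*$, the buyer's seed, and her feedback have relative entropy at most $T\epsilon^2M=1/8$. In the comparison process her bids are independent of $q^*$. So, in every round of the actual process, $q^*$ is one of her breakpoints with probability at most
$$\frac n{M-1}+\frac14\le\frac34.$$

The nested bid $\{q^*,M\}$ gains one from every unit box. By (6), the expected regret is at least $\epsilon T/4=\sqrt{T/(128M)}$. ∎
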